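\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{obs}{Observation}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ku}{\bar\kappa}

\title{\Large\bf Contingent Reasoning in the Strategy-proof Choice of Social Acts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When society chooses among acts with $m\ge 3$ outcomes and agents have strict subjective expected utility preferences, only dictatorships are unanimous and obviously strategy-proof \citep{PP}. We ask how many cases agents must distinguish in order to verify that truth-telling is optimal under the other unanimous, strategy-proof rules. If each decision comes with a single list of cases, we determine the minimum over all deterministic mechanisms for every such rule, both against truthful opponents and against arbitrary ones. If the list may be tailored to each type and deviation, the saving is at most that from deleting one outcome. Against truthful opponents, $m-2$ tailored cases still force dictatorship, and we characterize the rules that need exactly $m-1$. For $L$ independent swaps of events between two agents and fixed $m$, the number of cases is of order $\rho^L/\sqrt L$ against truthful opponents, where $\rho$ is the golden ratio, and of order $2^L$ against arbitrary ones.
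\end{abstract}

\noindent{\sc Keywords}: social acts; obvious strategy-proofness; contingent reasoning; dictatorship; degeneracy

\medskip
\noindent{\sc JEL Classification}: D71; D81; D82

\newpage
\section{Introduction}

We study collective choice under uncertainty in the model of \citet{BS}. Society selects an act, which assigns one of $m\ge3$ outcomes to each state of nature, and agents differ in both their valuations and their beliefs. \citet{BS} show that a unanimous and strategy-proof social choice function (SCF) divides the states among the agents and gives each agent her favorite outcome on her share. The division may respond to beliefs through bilateral choices and bilateral swaps. \citet{PP} show that, among these rules, only dictatorships are obviously strategy-proof (OSP) in the sense of \citet{Li}.

These theorems describe two extremes. Strategy-proofness lets an agent compare truth-telling with a deviation separately for every profile of the others. Obvious strategy-proofness lets her make one comparison, between the worst result of truth-telling and the best result of the deviation. An agent in between can sort the others' profiles into $k$ cases and make the worst-versus-best comparison within each. How large must $k$ be before dictatorship can be avoided, and how large must it be for a given rule?

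We count cases in two ways. They are \emph{uniform} if each decision node has one list of cases that serves every type and deviation. They are \emph{tailored} if the list may vary with the comparison. Our main result, Theorem~\ref{main}, shows that the least number of uniform cases for any unanimous and strategy-proof SCF equals its \emph{degeneracy}. This is the largest $k$ for which there is a product set of profiles in which every type of every agent leaves at least $k$ acts possible. Utility levels play no part in the formula. The least number of tailored cases lies between the degeneracy of the rule and that of the same rule with one outcome fewer.

Theorem~\ref{few} draws the consequences for dictatorship. A rule under which $r$ agents influence the outcome needs at least $(m-1)^{r-1}$ tailored cases. Hence the impossibility of \citet{PP} extends from one case to $m-2$ cases. It fails at $m-1$, and we identify the rules that appear there. All of them use beliefs: a fixed division of the states between two agents is harder to understand than one in which an agent picks between an event and its complement.

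Theorem~\ref{two} evaluates the degeneracy when two agents matter. If they can make $L$ independent swaps, a well-chosen order of questions reduces the growth rate of the number of cases from $2$ to the golden ratio, and no mechanism does better. These results concern opponents who answer truthfully. Theorem~\ref{dom} gives the corresponding formula when truth-telling must be verified against arbitrary strategies, and shows that the growth rate then returns to $2$.

The idea of reasoning by cases is not ours. \citet{ZL} study dominance relative to a given partition of the contingencies. \citet{CW} introduce a hierarchy of weakenings of obvious dominance based on the sure-thing principle and apply it to generalized median voter schemes. The closest paper is \citet{MNO}. Our tailored counts are their ex-post and dominant-strategy degrees of obviousness, adapted to the present domain, and the uniform counts are variants in the spirit of \citet{ZL}. \citet{MNO} determine the least ex-post degree for Vickrey rules in multi-unit auctions. Our results cover the entire class of unanimous and strategy-proof rules in an environment without transfers, where, to our knowledge, only the case of one comparison had been settled. \citet{NS} measure complexity by the number of plans to be compared, and \citet{AMN} weaken obvious dominance by partitioning the agents.

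Our methods also have precedents. Degeneracy and the associated elimination order come from graph theory \citep{MB}. \citet{GL} use a greedy construction to decide OSP implementability, and the optimal auction of \citet{MNO} elicits types in a prescribed order, as our mechanism does. The use of valuations that are nearly indifferent between two outcomes is taken from \citet{PP}.

Section~\ref{model} sets out the model and Section~\ref{cases} defines the counts. Section~\ref{result} proves the main result. Sections~\ref{secfew} and~\ref{sectwo} apply it, Section~\ref{secdom} treats dominant strategies, and Section~\ref{end} concludes.

\section{The Model}\label{model}

The sets $N=\{1,\dots,n\}$ of agents, $\Omega$ of states and $X$ of outcomes are finite, with $n\ge2$, $|\Omega|\ge2$ and $m=|X|\ge3$. An act is an element of $X^\Omega$. A \emph{type} $\theta=(v,p)$ consists of a valuation $v:X\to[0,1]$, with minimum $0$ and maximum $1$, and a probability measure $p$ on $\Omega$. It evaluates acts by
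\[
u_\theta(f)=\sum_{\omega\in\Omega}p(\omega)\,v(f(\omega)).
\]
The domain $\D$ consists of the types that are never indifferent between distinct acts. For such a type, $v$ is injective and $p$ is injective on events. The maximizer of $v$ is the \emph{top} $\tau(\theta)$.

If $p$ is injective on events and $f\ne g$, the difference between the expected utilities of $f$ and $g$ is a nonzero linear function of $v\in\mathbb R^X$. Hence the valuations that yield a strict preference with $p$ are dense, and can have any top (compare \citealp[Lemma~1]{PP}). This also holds with two outcomes.

An SCF is a map $\varphi:\D^n\to X^\Omega$. When an agent $i$ is understood, we write $\varphi(\theta,\eta)$ for the act chosen when she has type $\theta$ and the others have profile $\eta$. The SCF is \emph{strategy-proof} if $u_\theta(\varphi(\theta,\eta))\ge u_\theta(\varphi(\theta',\eta))$ for all $i,\theta,\theta',\eta$. It is \emph{unanimous} if it selects any act that all agents rank first. It is \emph{dictatorial} if some agent always obtains her top in every state.

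\bigskip
\noindent\textbf{Theorem \citep{BS}.} An SCF is unanimous and strategy-proof if and only if it has the following form. At every profile, each state is assigned to an agent, whose top is selected in that state. There is a fixed partition of $\Omega$ into blocks, each of one of three kinds.
\begin{itemize}
\item In a \emph{constant block}, the assignment does not depend on the profile.
\item A \emph{choice block} has a chooser, a partner, and a menu of subsets of the block. These subsets cover the block and have empty intersection, and none contains another. The chooser receives the event in the menu that she finds most likely, and the partner receives the rest of the block.
\item A \emph{swap block} is divided into two nonempty default events, held by two agents. Each of them \emph{consents} if she finds the other's default more likely than her own. They exchange events if both consent, and keep their defaults otherwise.
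\end{itemize}

\citet{BS} call the last two kinds bilaterally dictatorial and bilaterally consensual. For each unanimous and strategy-proof SCF, we fix one such representation.

An agent is \emph{active} if she receives a nonempty event at some profile. The events in a menu are nonempty proper subsets of the block, so an active agent receives a nonempty event at every profile \citep[Claim~1]{PP}. Inactive agents do not affect the act. We denote the number of active agents by $r$. The SCF is dictatorial exactly when $r=1$.

In a swap block, the menu of either party is the pair of default events. The \emph{pick} of a chooser, or of a party to a swap, is the event in her menu that she finds most likely. An agent's \emph{message} consists of her top and all her picks. The act depends only on the messages. Every combination of a top and picks is the message of some type: in each relevant block, spread almost all the weight evenly over the desired pick, and then perturb.

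Let $E_i$ be the set of swap blocks involving $i$, and let $S(\theta)\subseteq E_i$ be the set of those in which her type $\theta$ consents. Finally, let $\varphi^-$ be the SCF with the same assignment of states and with one outcome deleted from $X$. Up to relabeling, it does not matter which outcome is deleted.

\section{Reasoning by Cases}\label{cases}

We use the mechanisms of \citet{PP}. A \emph{mechanism} is a rooted tree, without infinite paths, in which each node $\nu$ carries a nonempty product set $T(\nu)=\prod_iT_i(\nu)$ of profiles. The root carries $\D^n$. At an internal node, one agent $i$ announces which part of a given partition of $T_i(\nu)$ contains her type. At the resulting child, that part replaces $T_i(\nu)$. Types in different parts \emph{diverge} at $\nu$. The mechanism \emph{implements} $\varphi$ if, at each leaf $\nu$, the SCF is constant on $T(\nu)$ and its value is selected.

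\begin{defn}
A set $C\subseteq\D^{n-1}$ is \emph{safe} for an ordered pair $(\theta,\theta')$ of types of agent $i$ if
\[
u_\theta(\varphi(\theta,\eta))\ge u_\theta(\varphi(\theta',\eta'))\qquad\text{for all }\eta,\eta'\in C.
\]
\end{defn}

\begin{defn}
A mechanism implementing $\varphi$ uses $k$ \emph{tailored cases} if, for each node $\nu$ with mover $i$ and each ordered pair of types that diverge at $\nu$, the set $T_{-i}(\nu)$ can be partitioned into at most $k$ sets that are safe for the pair. It uses $k$ \emph{uniform cases} if, at each node, one such partition serves all diverging pairs. The least $k$ over all mechanisms implementing $\varphi$ is denoted by $\kappa(\varphi)$ for tailored cases and by $\ku(\varphi)$ for uniform cases. It is infinite if no $k$ works.
\end{defn}

Clearly $\kappa\le\ku$, and each equals one exactly when $\varphi$ is OSP implementable. Taking $\eta=\eta'$ shows that $\varphi$ is strategy-proof whenever $\kappa(\varphi)$ is finite.\footnote{\citet{MNO} also allow imperfect information, and deviations that imitate different types against different opponents. Neither affects our results. Our lower bounds use only the first move at which a product set of profiles separates, and only deviations that imitate one type. In the mechanisms we construct, the partition depends on a deviation at most through the action that it takes at the node.}

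\begin{obs}\label{const}
If $\varphi$ is strategy-proof and either $\varphi(\theta,\cdot)$ or $\varphi(\theta',\cdot)$ is constant on $C$, then $C$ is safe for $(\theta,\theta')$.
\end{obs}

To see this, apply strategy-proofness at $\eta'$ in the first case and at $\eta$ in the second.

A \emph{split} of a set of types is a partition of it into two nonempty parts. An ordered pair is \emph{crossing} if its members lie in different parts.

\begin{obs}\label{first}
Suppose that a mechanism implements $\varphi$ with $k$ tailored cases, and that $\varphi$ is not constant on a product set $T$. Then there are an agent $i$ and a split of $T_i$ such that, for each crossing pair, $T_{-i}$ can be partitioned into at most $k$ safe sets. With $k$ uniform cases, one partition serves all crossing pairs.
\end{obs}

Indeed, follow the tree for as long as all profiles in $T$ take the same edge. This stops at an internal node, where the types in the mover's set $T_i$ take at least two edges. Separate the types taking one edge from the rest, and restrict the cases to $T_{-i}$.

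\section{The Main Result}\label{result}

For a nonempty product set $T$ and a type $\theta$ of agent $i$, call
$\varphi(\theta,T_{-i})=\{\varphi(\theta,\eta):\eta\in T_{-i}\}$
the \emph{residual range} of $\theta$.

\begin{defn}
The \emph{degeneracy} of $\varphi$ is
\[
\delta(\varphi)=\max_{T}\ \min_{i\in N}\ \min_{\theta\in T_i}\ |\varphi(\theta,T_{-i})|,
\]
where $T$ ranges over the nonempty product subsets of $\D^n$.
\end{defn}

The residual range of an inactive agent is all of $\varphi(T)$, so the minimum is always attained at an active agent.

Throughout this section, $\varphi$ is unanimous and strategy-proof. We need two lemmas. The first shows that only consents matter for the maximum. Call $T_i$ \emph{regular} if $T_i=\{\theta\in\D:S(\theta)\in\F_i\}$ for a nonempty family $\F_i$ of subsets of $E_i$ that is closed under taking supersets. Call $T$ regular if every $T_i$ is.

\begin{lemma}\label{reg}
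The following hold for $\varphi$, and also for $\varphi^-$.
\begin{itemize}
\item[(a)] If $T$ is regular and $S(\theta')\subseteq S(\theta)$, then $|\varphi(\theta',T_{-i})|\le|\varphi(\theta,T_{-i})|$.
\item[(b)] The maximum defining the degeneracy is attained at a regular set.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose first that $\theta$ and $\theta'$ have the same top $a$, and that $S(\theta')\subseteq S(\theta)$. We show that $\varphi(\theta,\eta)$ determines $\varphi(\theta',\eta)$. The two acts agree on each block in which $i$ makes no pick, and on each swap block in which $\theta'$ consents. On any other block, $\varphi(\theta',\eta)$ depends on $\eta$ only through the top of the other agent $j$ in that block. This top can be read from $\varphi(\theta,\eta)$, whose set of values on the block is $\{a,\tau(\eta_j)\}$. So the inequality in (a) holds for types with equal tops, whether or not $T$ is regular.

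A permutation $\pi$ of the outcomes acts on types by $(v,p)\mapsto(v\circ\pi^{-1},p)$. Applying it to all agents changes the selected act $f$ to $\pi\circ f$. Regular sets are invariant under this action, so (a) follows for arbitrary tops.

For (b), let $T^*_i$ be the union of the sets $T_i$ over all maximizers $T$. Residual ranges grow with $T_{-i}$, so $T^*$ is a maximizer. It is invariant under permutations of the outcomes. Let $\theta\in T_i^*$ and $S(\theta'')\supseteq S(\theta)$. By invariance, we may assume that $\theta$ has the top of $\theta''$. By the first paragraph, the residual range of $\theta''$ is at least as large as that of $\theta$. Adding $\theta''$ to $T_i^*$ therefore gives a maximizer, and so $\theta''\in T_i^*$. Hence $T^*$ is regular. The argument does not use $m\ge3$, so it applies to $\varphi^-$.
\end{proof}

Write $f[b\to a]$ for the act obtained from $f$ by replacing the outcome $b$ with $a$. If $T$ is regular, let $T^-$ be the regular set for $\varphi^-$ with the same families $\F_i$. Let $\theta$ have top $a$, let $b\ne a$ be the deleted outcome, and let $\theta^-$ be a type of the smaller problem with the message of $\theta$. Replacing the top $b$ with $a$ in the others' messages gives
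\begin{equation}\label{merge}
\{f[b\to a]:f\in\varphi(\theta,T_{-i})\}=\varphi^-(\theta^-,T^-_{-i}).
\end{equation}

The second lemma shows that, whatever question is asked, some type is so nearly indifferent between the answers that she must tell apart the acts in her residual range.

\begin{lemma}\label{key}
For every split of a regular set $T_i$, at least one of the following holds.
\begin{itemize}
\item[(i)] There is a crossing pair $(\theta,\theta')$ such that $\varphi(\theta,\cdot)$ is constant on every set that is safe for it.
\item[(ii)] The part containing a type depends only on its top. Moreover, there are distinct outcomes $a,b,c$ and crossing pairs $(\theta_b,\theta_b')$ and $(\theta_c,\theta_c')$ with the following properties. The types $\theta_b$ and $\theta_c$ have the same message, with top $a$ and consent set $E_i$. For $x\in\{b,c\}$, the map $\eta\mapsto\varphi(\theta_x,\eta)[x\to a]$ is constant on every set that is safe for $(\theta_x,\theta_x')$.
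\end{itemize}
In either case, there is $\theta\in T_i$ such that $\varphi(\theta,\cdot)$ is constant on every set that is safe for all crossing pairs.
\end{lemma}

\begin{proof}
We distinguish three cases.

\medskip\noindent\emph{Case 1: some crossing pair $(\theta,\theta')$ has equal messages.}
Then $\varphi(\theta,\cdot)=\varphi(\theta',\cdot)$. On a safe set, $u_\theta(\varphi(\theta,\cdot))$ is therefore constant. Since preferences are strict, (i) holds.

In the remaining cases, the split is a partition of the messages of the types in $T_i$.

\medskip\noindent\emph{Case 2: two messages with the same top $a$ lie in different parts.}
We can pass from one to the other within $T_i$ by changing one pick at a time: enlarge the consent set to $E_i$, change the picks in choice blocks, and then shrink the consent set. So two messages in different parts differ only in the pick in one block $\Omega^t$. Fix their top and their other picks. Each event in the menu of $\Omega^t$ then gives a message of $T_i$, and the split divides this menu into two nonempty classes.

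We construct events $A,A'$ in different classes, a state $\omega\in A\setminus A'$, and positive weights on $\Omega\setminus\{\omega\}$ that have distinct subset sums and induce the fixed picks outside $\Omega^t$. Writing $w_\lambda$ for these weights together with weight $\lambda$ on $\omega$, we require that, for some $\lambda^*>0$,
\begin{equation}\label{wall}
w_\lambda(A)-w_\lambda(A')=\lambda-\lambda^*,\qquad\text{and $A$ is the pick whenever }\lambda>\lambda^*.
\end{equation}

In a swap block, let $A$ be the default of $i$ and $A'$ the other default. Take any $\omega\in A$, and choose the weights so that $A\setminus\{\omega\}$ is lighter than $A'$. Then \eqref{wall} holds.

In a choice block, take two positive weight vectors that agree and induce the fixed picks outside $\Omega^t$, and whose picks in $\Omega^t$ are in different classes. Perturb them so that all the weights involved, counting the common ones once, are linearly independent over $\mathbb Q$. Turn one vector into the other one coordinate at a time. At some step, a change in the weight of a single state $\omega$ changes the class of the pick. Let $A$ be the pick at the larger weight and $A'$ the pick at the smaller. Then $\omega\in A\setminus A'$, and the two events are tied at an intermediate weight $\lambda^*$. For every $\lambda$, the event $A$ is the heaviest in the menu among those containing $\omega$, and $A'$ is the heaviest among the rest. This gives \eqref{wall}.

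Now choose $\lambda_0>0$ such that $w_{\lambda_0}$ is injective on events, and a valuation $v$ with top $a$ that yields a strict preference with $w_{\lambda_0}$. Put
\[
V_\lambda(f)=\sum_{\omega'\in\Omega}w_\lambda(\omega')\,v(f(\omega')),\qquad
\gamma=\min_{f\ne g}|V_{\lambda_0}(f)-V_{\lambda_0}(g)|>0 .
\]
The difference $V_\lambda(f)-V_\lambda(g)$ is independent of $\lambda$ if $f(\omega)=g(\omega)$, and is a nonconstant affine function of $\lambda$ otherwise. So we may choose $\lambda\in(\lambda^*,\lambda^*+\gamma)$ for which $V_\lambda$ is injective. Let $\theta$ be the type obtained by normalizing $w_\lambda$; its pick in $\Omega^t$ is $A$. Let $\theta'$ have the same message, except that its pick is $A'$. The pair $(\theta,\theta')$ is crossing.

Type $\theta$ receives $A$ whatever the others report, since in a swap block she withholds consent. Hence all the acts $\varphi(\theta,\eta)$ agree at $\omega$, and distinct ones differ in $V_\lambda$ by at least $\gamma$. If $j$ is the other agent in $\Omega^t$, then
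\[
V_\lambda(\varphi(\theta,\eta))-V_\lambda(\varphi(\theta',\eta))\in\big\{0,\ (\lambda-\lambda^*)\,(1-v(\tau(\eta_j)))\big\},
\]
so this difference is less than $\gamma$. For $\eta,\eta'$ in a safe set, we obtain
\[
V_\lambda(\varphi(\theta,\eta))\ge V_\lambda(\varphi(\theta',\eta'))>V_\lambda(\varphi(\theta,\eta'))-\gamma .
\]
The same holds with $\eta$ and $\eta'$ interchanged. Therefore $\varphi(\theta,\eta)=\varphi(\theta,\eta')$, which is (i).

\medskip\noindent\emph{Case 3: the part containing a type depends only on its top.}
Since $m\ge3$, one part contains two tops $b$ and $c$. Let $a$ be a top in the other part. Fix a belief $p$, injective on events, with consent set $E_i$.

Let $x\in\{b,c\}$. Choose a normalized valuation on $X\setminus\{x\}$ with top $a$ that, with $p$, strictly ranks the acts avoiding $x$. Let $\gamma\in(0,1]$ be the least utility gap between two such acts. Extend the valuation by $v(x)=1-\varepsilon$, where $0<\varepsilon<\gamma$. If distinct acts select $x$ on the same event, their utility difference is a nonzero constant. Otherwise it is a nonconstant affine function of $\varepsilon$. So we can choose $\varepsilon$ such that $\theta_x=(v,p)\in\D$. Let $\theta_x'$ have belief $p$ and top $x$.

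Write $u=u_{\theta_x}$ and $F(\eta)=\varphi(\theta_x,\eta)[x\to a]=\varphi(\theta_x',\eta)[x\to a]$. Every act satisfies $u(f[x\to a])-\varepsilon\le u(f)\le u(f[x\to a])$. For $\eta,\eta'$ in a safe set,
\[
u(F(\eta))\ge u(\varphi(\theta_x,\eta))\ge u(\varphi(\theta_x',\eta'))\ge u(F(\eta'))-\varepsilon .
\]
By symmetry and $\varepsilon<\gamma$, we get $F(\eta)=F(\eta')$. This is (ii).

\medskip
The final assertion is immediate under (i). Under (ii), note that $f[b\to a]=g[b\to a]$ and $f[c\to a]=g[c\to a]$ together imply $f=g$. Indeed, at a state where $f$ and $g$ differed, their two values would form both $\{a,b\}$ and $\{a,c\}$. Since $\varphi(\theta_b,\cdot)=\varphi(\theta_c,\cdot)$, we may take $\theta=\theta_b$.
\end{proof}

We can now determine the number of cases that a rule requires.

\begin{theorem}\label{main}
Let $m\ge3$, and let $\varphi$ be unanimous and strategy-proof, with $r$ active agents. Then
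\[
\ku(\varphi)=\delta(\varphi)
\qquad\text{and}\qquad
\frac{m-r}{m-1}\,\delta(\varphi)\le\delta(\varphi^-)\le\kappa(\varphi)\le\delta(\varphi).
\]
\end{theorem}

\begin{proof}
Since $\kappa\le\ku$, four claims suffice. Write $\delta=\delta(\varphi)$.

\begin{claim}
$\ku(\varphi)\le\delta$.
\end{claim}
\begin{proof}
We build a mechanism that never separates types with the same message. Consider a node with product set $T$. If $\varphi$ is constant on $T$, stop.

Otherwise, we find an agent $i$ with at least two messages in $T_i$ and a type $\theta^\circ\in T_i$ with $|\varphi(\theta^\circ,T_{-i})|\le\delta$. By the definition of $\delta$, some agent and type satisfy the inequality. If this agent has only one message left, then $|\varphi(T)|\le\delta$, and we take any type of any agent with two messages left.

Ask $i$ whether her message is that of $\theta^\circ$, and partition $T_{-i}$ according to the value of $\varphi(\theta^\circ,\cdot)$. One member of each diverging pair has the message of $\theta^\circ$. By Observation~\ref{const}, each of the at most $\delta$ sets is safe for every diverging pair. Either answer removes a message, so the mechanism is finite.
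\end{proof}

\begin{claim}
$\ku(\varphi)\ge\delta$.
\end{claim}
\begin{proof}
By Lemma~\ref{reg}, there is a regular maximizer $T$. It allows every profile of tops, so $\varphi$ is not constant on $T$. Consider a mechanism with $k$ uniform cases. Observation~\ref{first} gives a split of some $T_i$ and a partition of $T_{-i}$ into at most $k$ sets that are safe for all crossing pairs. By Lemma~\ref{key}, there is $\theta\in T_i$ with $\varphi(\theta,\cdot)$ constant on each of them. Hence $k\ge|\varphi(\theta,T_{-i})|\ge\delta$.
\end{proof}

\begin{claim}
$\kappa(\varphi)\ge\delta(\varphi^-)$.
\end{claim}
\begin{proof}
Choose a regular $T$ such that $T^-$ is a maximizer for $\varphi^-$. Apply Observation~\ref{first} to a mechanism with $k$ tailored cases. Under either alternative of Lemma~\ref{key}, there are a crossing pair $(\theta,\theta')$ and an outcome $b\ne\tau(\theta)$ such that $\varphi(\theta,\cdot)[b\to\tau(\theta)]$ is constant on each set that is safe for the pair. By \eqref{merge}, $k\ge|\varphi^-(\theta^-,T^-_{-i})|\ge\delta(\varphi^-)$.
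\end{proof}

\begin{claim}
$\delta(\varphi^-)\ge\frac{m-r}{m-1}\,\delta$.
\end{claim}
\begin{proof}
Let $T$ be a regular maximizer for $\varphi$. Let $i$ be active, and let $\theta\in T_i$ have a top $a$ other than the deleted outcome $b$. Each act in $\varphi(\theta,T_{-i})$ omits at least $m-r$ of the $m-1$ outcomes other than $a$. This set of acts is invariant under the permutations of $X$ that fix $a$. So a fraction of at least $(m-r)/(m-1)$ of its acts omit $b$. By \eqref{merge}, these acts belong to $\varphi^-(\theta^-,T^-_{-i})$. Taking the minimum over $i$ and $\theta$ proves the claim.
\end{proof}

This completes the proof of the theorem.
\end{proof}

\section{The Simplest Non-dictatorial Rules}\label{secfew}

We now locate the point at which the impossibility ends.

\begin{defn}
An SCF is a \emph{first-pick rule} if there are agents $i\ne j$ and a nonempty family $\mathbb A$ of nonempty proper subsets of $\Omega$, none containing another, with two properties. The SCF selects the top of $i$ on the event in $\mathbb A$ that she finds most likely, and the top of $j$ elsewhere. Moreover,
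\begin{equation}\label{cover}
\text{for each $A'\in\mathbb A$ there is $A''\in\mathbb A$ with $A'\cup A''=\Omega$.}
\end{equation}
\end{defn}

In the simplest example, $\mathbb A$ consists of an event and its complement. Every first-pick rule is unanimous and strategy-proof: the states in $\bigcap\mathbb A$, if any, form a constant block, and the others form a choice block.

\begin{theorem}\label{few}
Let $m\ge3$ and let $\varphi$ be unanimous.
\begin{itemize}
\item[(a)] If $\varphi$ is strategy-proof and has $r$ active agents, then $\kappa(\varphi)\ge(m-1)^{r-1}$ and $\ku(\varphi)\ge m^{r-1}$. The second bound is attained when all blocks are constant.
\item[(b)] Each of the conditions $\kappa(\varphi)\le m-2$ and $\ku(\varphi)\le m-1$ holds if and only if $\varphi$ is dictatorial.
\item[(c)] $\kappa(\varphi)=m-1$ if and only if $\varphi$ is a first-pick rule.
\end{itemize}
\end{theorem}

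Since $1\le m-2$, part (b) contains the theorem of \citet{PP}.

\begin{proof}
(a) Fix the type of an active agent and the beliefs of the others. Varying the tops of the other active agents produces $m^{r-1}$ distinct acts. Taking $T=\D^n$ gives $\delta(\varphi)\ge m^{r-1}$, and likewise $\delta(\varphi^-)\ge(m-1)^{r-1}$. If all blocks are constant, these acts exhaust the residual range. Now apply Theorem~\ref{main}.

\medskip
(b) Either condition makes $\varphi$ strategy-proof, and then (a) gives $r=1$. Conversely, a dictatorship is implemented with one case by asking the dictator for her top.

\medskip
(c) For a type $(v,p)$ of agent $i$, write $z(x)=1-v(x)$, and call one minus the expected utility of an act its \emph{loss}.

Let $\varphi$ be a first-pick rule. By (a), it suffices to implement it with $m-1$ tailored cases. We use four stages.
\begin{enumerate}
\item Agent $i$ announces her top $a$.
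\item Agent $j$ says whether her top is $a$. If it is, the constant act $a$ is selected.
\item Agent $i$ announces her event.
\item Agent $j$ announces her top.
\end{enumerate}
By Observation~\ref{const}, stages 2 and 4 need one case each, and stage 3 needs at most one case for each of the $m-1$ remaining tops of $j$.

At stage 1, compare a type with top $a$, belief $p$ and event $A$ with a deviation to top $b$ and event $A'$. Each top of $j$ outside $\{a,b\}$ forms a safe case by Observation~\ref{const}. Put the tops $a$ and $b$ into one further case. There, truth-telling loses at most $(1-p(A))z(b)$, and the deviation loses at least $p(A')z(b)$. With $A''$ as in \eqref{cover}, we have $p(A)\ge p(A'')\ge1-p(A')$. So this case is safe as well.

Conversely, suppose that $\kappa(\varphi)=m-1$. Then $\varphi$ is strategy-proof, and $r=2$ by (a) and (b). Apply Observation~\ref{first} with $T=\D^n$, and let $i$ be the mover. Every residual range has at least $m$ elements, which excludes alternative (i) of Lemma~\ref{key}. So (ii) holds. By \eqref{merge}, a type of $i$ with consent set $E_i$ has a residual range of size at most $m-1$ under $\varphi^-$.

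This size would be at least $(m-1)^2$ if $i$ were inactive, so $i$ is active. Let $j$ be the other active agent. If $j$ were a chooser, or if there were a swap block, then $j$ could induce two different assignments against this type. The size would then be at least $1+2(m-2)>m-1$. Hence only $i$ makes picks, and she makes them in choice blocks. Let $\mathbb A$ consist of the unions of her states in constant blocks with one event from each of her menus. She receives her most likely member of $\mathbb A$. The members are nonempty proper subsets of $\Omega$, and none contains another.

Suppose that \eqref{cover} fails at $A'$. Then every member of $\mathbb A$ misses a state in $\Omega\setminus A'$. Take a belief $p$, injective on events, close to the uniform distribution on $\Omega\setminus A'$, and let $A$ be its most likely member of $\mathbb A$. If $p$ is close enough, then $\beta=1-p(A)>p(A')$.

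Let $a$ and $b$ be tops in different parts of the split. List the outcomes as $x_0=a,x_1=b,x_2,\dots,x_{m-1}$, and choose $\theta=(v,p)\in\D$ with top $a$ and
\[
0<z(x_h)<\beta z(x_{h+1})\qquad\text{for }1\le h\le m-2 .
\]
Let $\theta'$ have top $b$ and event $A'$. If the top of $j$ is $y$, truth-telling loses $\beta z(y)$, and the deviation loses $p(A')z(b)+(1-p(A'))z(y)$. The latter is less than $\beta z(x_1)$ when $y=x_0$. It is at most $z(x_h)$ when $y=x_h$ with $h\ge1$. Thus, whenever $h<h'$, deviating against $x_h$ is strictly better than telling the truth against $x_{h'}$. No safe set contains two different tops of $j$. So this crossing pair needs $m$ cases, a contradiction.
\end{proof}

\section{Two Active Agents}\label{sectwo}

Suppose that the active agents are $1$ and $2$. Let $L$ be the number of swap blocks. Let $Q_i$ be the product of the menu sizes over the choice blocks in which $i$ is the chooser, with $Q_i=1$ if there are none. Define
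\[
B(\ell,d)=\sum_{e=0}^{d}\binom{\ell}{e},\qquad
G(L)=\max_{0\le d\le L}B(L-d,d),\qquad
\rho=\frac{1+\sqrt5}{2}.
\]

\begin{theorem}\label{two}
Let $m\ge3$, and let $\varphi$ be unanimous and strategy-proof with two active agents. Then
\[
\ku(\varphi)=1+(m-1)\max_{0\le d_1,d_2\le L}\ \min\big\{Q_2\,B(L-d_1,d_2),\ Q_1\,B(L-d_2,d_1)\big\}.
\]
If there are no choice blocks, then $\ku(\varphi)=1+(m-1)G(L)$, where $G(L)=\Theta(\rho^L/\sqrt L)$. In that case, $\kappa(\varphi)=\ku(\varphi)$ whenever $L$ exceeds an absolute constant.
\end{theorem}

\begin{proof}
Let $T$ be regular, let $\{i,j\}=\{1,2\}$, and let $\theta$ be a type of $i$. If the two tops agree, the act is constant. Otherwise, the act determines and is determined by the top of $j$, her picks in choice blocks, and the set of swaps carried out. Therefore
\begin{equation}\label{trace}
|\varphi(\theta,T_{-i})|=1+(m-1)\,Q_j\,\big|\{S(\theta)\cap S':S'\in\F_j\}\big|.
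\end{equation}
The same holds for $\varphi^-$, with $m-2$ in place of $m-1$.

By Lemma~\ref{reg}, we may compute $\delta(\varphi)$ by maximizing over pairs $(\F_1,\F_2)$. The coordinatewise union of all maximizing pairs is a maximizing pair. By \eqref{trace}, it is invariant under permutations of the $L$ swap blocks. Since its families are closed under supersets, each $\F_i$ consists of the sets omitting at most $d_i$ blocks, for some $d_i$. The last factor in \eqref{trace} is then $B(|S(\theta)|,d_j)$, whose minimum over $T_i$ is $B(L-d_i,d_j)$. Theorem~\ref{main} gives the first formula.

From now on, let $Q_1=Q_2=1$. If $d_1\le d_2$, then $B(L-d_2,d_1)\le B(L-d_1,d_1)$, and symmetrically. So the maximum is attained with $d_1=d_2$, and equals $G(L)$.

To estimate $G(L)$, put $q=\rho^{-2}$, so that $1-q=\rho^{-1}$. Let $P_\ell(e)=\binom\ell e q^e(1-q)^{\ell-e}$ be the binomial probability. Then $\binom\ell e=\rho^{\ell+e}P_\ell(e)$. With $\ell=L-d$,
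\[
B(\ell,d)=\rho^L\sum_{e=0}^d\rho^{\,e-d}P_\ell(e).
\]
If $\ell\ge L/2$, then $\max_eP_\ell(e)=O(L^{-1/2})$ and $\sum_{e\le d}\rho^{e-d}\le\rho^2$. If $\ell<L/2$, then $B(\ell,d)\le2^{L/2}$. As $\sqrt2<\rho$, we get $G(L)=O(\rho^L/\sqrt L)$. For the lower bound, let $d$ be an integer nearest to $qL/(1+q)$. Then $|d-q\ell|<1$, so $P_\ell(d)=\Theta(L^{-1/2})$ by Stirling's formula.

Finally, let $d$ attain $G(L)$. We show that, for large $L$,
\begin{equation}\label{double}
B(L,d)\ge2G(L).
\end{equation}
For large $L$, we have
\[
\sum_{e\le L/6}\binom Le\le5^{L/6}(6/5)^L\le1.57^L\le G(L)/2 .
\]
So $d>L/6$, and the terms with $e>L/6$ make up at least half of $G(L)=B(L-d,d)$. For these terms, again for large $L$,
\[
\binom{L-d}{e}\le\Big(1-\frac dL\Big)^e\binom Le\le\Big(\frac56\Big)^{L/6}\binom Le\le\frac14\binom Le .
\]
Summing gives \eqref{double}.

Apply Observation~\ref{first} to a mechanism with $k$ tailored cases and to the regular set with $d_1=d_2=d$. Under alternative (i) of Lemma~\ref{key}, we get $k\ge\delta(\varphi)$. Under (ii), the type in question consents to all her swaps. If the mover is active, \eqref{merge}, \eqref{trace} and \eqref{double} give
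\[
k\ge1+(m-2)B(L,d)\ge1+2(m-2)G(L)\ge1+(m-1)G(L)=\delta(\varphi).
\]
The residual range of an inactive mover is at least as large. Hence $\kappa(\varphi)=\delta(\varphi)=\ku(\varphi)$.
\end{proof}

Without choice blocks, an optimal mechanism for uniform cases resembles an ascending clock. In round $\ell=0,1,\dots,L$, each of the two agents is asked in turn about each of her messages with exactly $\ell$ consents. Once one of them confirms a message, the other announces her own. An agent who reaches round $\ell$ knows that her opponent refuses at most $L-\ell$ swaps. So at most $B(\ell,L-\ell)$ sets of swaps can result from confirming.

\section{Dominant Strategies}\label{secdom}

So far, a case has been a set of preference profiles of opponents who answer truthfully. We now require truth-telling to be verified against arbitrary strategies, following \citet[Section~4]{MNO}. The designer may then wish to hide moves.

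Consider an extensive game form of finite depth, with perfect recall and no chance moves. Let $g$ be its outcome function. Type $\theta$ of agent $i$ is prescribed a strategy $\sigma_i(\theta)$, and the prescribed strategies yield $\varphi$. A strategy of $i$, or a strategy profile of her opponents, \emph{allows} an information set $I$ of $i$ if $I$ is reached for some choice of the remaining strategies. By perfect recall, $I$ is reached exactly when both allow it.

A \emph{comparison} at $I$ consists of a type $\theta$ and a strategy $s_i'$ such that $\sigma_i(\theta)$ and $s_i'$ both allow $I$ and take different actions there. A set $C$ of opponents' strategy profiles is safe for the comparison if
\[
u_\theta\big(g(\sigma_i(\theta),s_{-i})\big)\ge u_\theta\big(g(s_i',s_{-i}')\big)\qquad\text{for all }s_{-i},s_{-i}'\in C .
\]
Let $\kappa^{\rm dom}(\varphi)$ be the least $k$ for which some such game has the following property. For each comparison at each $I$, the opponents' strategy profiles allowing $I$ can be partitioned into at most $k$ safe sets. Define $\ku^{\rm dom}(\varphi)$ in the same way, with one partition for all comparisons at $I$. In either case, taking $s_{-i}=s'_{-i}$ shows that the prescribed strategies are weakly dominant.

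The relevant quantity is now the largest residual range of an active agent,
\[
\Delta(\varphi)=\max_{i\text{ active}}\ \max_{\theta\in\D}\ |\varphi(\theta,\D^{n-1})| .
\]

\begin{theorem}\label{dom}
Let $m\ge3$, and let $\varphi$ be unanimous and strategy-proof. Then
\[
\ku^{\rm dom}(\varphi)=\Delta(\varphi)\qquad\text{and}\qquad\Delta(\varphi^-)\le\kappa^{\rm dom}(\varphi)\le\Delta(\varphi).
\]
\end{theorem}

The lower bounds rest on the fact that an agent who observes an opponent's move can reward or punish it. \citet{DRV} exploit this fact in auctions.

\begin{proof}
For the upper bound, interview the active agents separately, so that each sees only her own answers. Go through her messages in a fixed order until she confirms one, the last being confirmed by default. Every strategy then amounts to a message. At the question about a given message, sort the opponents' strategies by the act that this message would produce. By Observation~\ref{const}, this gives at most $\Delta(\varphi)$ uniform cases.

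For the lower bounds, take any game in which the prescribed strategies are dominant and yield $\varphi$. Fix an active agent $i$, and let $T_i$ be the regular set of her types with consent set $E_i$. Fix the types of the inactive agents, and let $Z\subseteq\D^{n-1}$ be the set of opponents' profiles that agree with them. Take $\eta^0\in Z$.

Since $i$ is active, $\varphi(\cdot,\eta^0)$ is not constant on $T_i$. The corresponding plays therefore separate at a first node, which lies in an information set $I$ of $i$. Every $\sigma_i(\theta)$ with $\theta\in T_i$ allows $I$. Separating one of the actions taken at $I$ from the others gives a split of $T_i$.

We show that $\sigma_{-i}(\eta)$ allows $I$ for every $\eta\in Z$. Suppose not. Changing one coordinate of $\eta^0$ at a time, we find an agent $j\ne i$ and a profile $\zeta$ of the agents other than $i$ and $j$ for which
\[
U=\{\eta_j\in\D:\sigma_{-i}(\eta_j,\zeta)\text{ allows }I\}
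\quad\text{and}\quad U'=\D\setminus U
\]
are both nonempty.

For $\theta,\theta'\in T_i$, let $s_i$ follow $\sigma_i(\theta)$ at $I$ and at all later information sets, and follow $\sigma_i(\theta')$ elsewhere. Let the agents other than $i$ and $j$ play as prescribed for $\zeta$. If $j$ plays $\sigma_j(\eta_j)$ with $\eta_j\in U$, perfect recall implies that $\sigma_i(\theta)$ and $\sigma_i(\theta')$ agree along the path to $I$. So $s_i$ produces $\varphi(\theta,\eta_j,\zeta)$. If $j$ plays $\sigma_j(\eta_j')$ with $\eta_j'\in U'$, then neither $I$ nor any later information set of $i$ is reached. So $s_i$ produces $\varphi(\theta',\eta_j',\zeta)$. Dominance for $j$ gives
\[
u_{\eta_j}(\varphi(\theta,\eta_j,\zeta))\ge u_{\eta_j}(\varphi(\theta',\eta_j',\zeta)),
\qquad
u_{\eta_j'}(\varphi(\theta',\eta_j',\zeta))\ge u_{\eta_j'}(\varphi(\theta,\eta_j,\zeta)).
\]
Since $\theta$ and $\theta'$ are arbitrary, $T_i\times\{\zeta\}$ is safe for every crossing pair of the split $(U,U')$ of the types of $j$. By Lemma~\ref{key}, applied to $j$, there is $\eta_j$ such that $\varphi(\cdot,\eta_j,\zeta)$ is constant on $T_i$. This is impossible because $i$ is active.

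Thus any partition into cases at $I$ induces, through $\sigma_{-i}$, a partition of all of $Z$. A crossing pair $(\theta,\theta')$ in $T_i$ gives the comparison of $\theta$ with $\sigma_i(\theta')$, and a case that is safe for this comparison induces a set that is safe for the pair. Also, $\varphi(\theta,Z)=\varphi(\theta,\D^{n-1})$. By Lemma~\ref{reg}(a), the types with consent set $E_i$ have the largest residual range among the types of $i$, under both $\varphi$ and $\varphi^-$.

By the final assertion of Lemma~\ref{key}, the number of uniform cases is at least the size of this largest range under $\varphi$. By either alternative of that lemma and \eqref{merge}, the number of tailored cases is at least its size under $\varphi^-$. Since $i$ was an arbitrary active agent, the theorem follows.
\end{proof}

For two active agents with $L$ swap blocks and no choice blocks, \eqref{trace} and Theorem~\ref{dom} give
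\[
1+(m-2)2^L\le\kappa^{\rm dom}(\varphi)\le\ku^{\rm dom}(\varphi)=1+(m-1)2^L .
\]
For example, $G(10)=64$. With three outcomes and ten swaps, the least number of uniform cases is therefore $129$ against truthful opponents and $2049$ against arbitrary ones.

\section{Conclusion}\label{end}

We have measured the contingent reasoning required by each unanimous and strategy-proof rule for choosing acts with at least three outcomes. With uniform cases, the answer is the degeneracy of the rule against truthful opponents, and the size of the largest residual range of an active agent against arbitrary ones. The dictatorship theorem of \citet{PP} survives up to $m-2$ tailored cases, and beyond that point the number of agents who can share power grows at most logarithmically in the number of cases.

For tailored cases, we have not obtained an exact formula for every rule. Both ends of the interval $[\delta(\varphi^-),\delta(\varphi)]$ are attained, the lower by first-pick rules and the upper by sufficiently many swaps between two agents. Locating the remaining rules within this interval is an open problem.

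\begin{thebibliography}{99}

\bibitem[Arribillaga et~al.(2024)]{AMN}
Arribillaga, R.~P., J.~Mass\'o, and A.~Neme (2024): ``Obvious Strategy-proofness with Respect to a Partition,'' arXiv:2409.05315.

\bibitem[Bahel and Sprumont(2020)]{BS}
Bahel, E., and Y.~Sprumont (2020): ``Strategyproof Choice of Social Acts,'' \emph{American Economic Review}, 110, 596--627.

\bibitem[Chew and Wang(2022)]{CW}
Chew, S.~H., and W.~Wang (2022): ``Generalizing Obvious Dominance using the Sure-thing Principle,'' working paper.

\bibitem[Dobzinski et~al.(2022)]{DRV}
Dobzinski, S., S.~Ron, and J.~Vondr\'ak (2022): ``On the Hardness of Dominant Strategy Mechanism Design,'' arXiv:2206.00334.

\bibitem[Golowich and Li(2021)]{GL}
Golowich, L., and S.~Li (2021): ``On the Computational Properties of Obviously Strategy-Proof Mechanisms,'' arXiv:2101.05149.

\bibitem[Li(2017)]{Li}
Li, S. (2017): ``Obviously Strategy-Proof Mechanisms,'' \emph{American Economic Review}, 107, 3257--3287.

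\bibitem[Matula and Beck(1983)]{MB}
Matula, D.~W., and L.~L. Beck (1983): ``Smallest-Last Ordering and Clustering and Graph Coloring Algorithms,'' \emph{Journal of the ACM}, 30, 417--427.

\bibitem[Miyashita et~al.(2026)]{MNO}
Miyashita, M., Y.~Nakamura, and N.~Okamoto (2026): ``Contingent Reasoning and the Design of Simple Auctions,'' arXiv:2612.30863.

\bibitem[Nagel and Saitto(2023)]{NS}
Nagel, L., and R.~Saitto (2023): ``A Measure of Complexity for Strategy-Proof Mechanisms,'' in \emph{Proceedings of the 24th ACM Conference on Economics and Computation}.

\bibitem[Panda and Pramanik(2026)]{PP}
Panda, A., and A.~Pramanik (2026): ``Obviously Strategy-proof Choice of Social Acts,'' arXiv:2605.30515.

\bibitem[Zhang and Levin(2017)]{ZL}
Zhang, L., and D.~Levin (2017): ``Partition Obvious Preference and Mechanism Design: Theory and Experiment,'' working paper.

\end{thebibliography}

\end{document}
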